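# How Much a Hinge Corner Increases the Learning Rates of Online Learning with Step Size 1/t When All Points Are Support Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—With step size $1/t$ and a fixed regularization parameter $0<\lambda\le 1/3$, kernel online learning approaches the regularization function with mean squared error $O(T^{-2\lambda})$ in the kernel norm. Strong convexity of the loss does not improve this exponent in the worst case. We show that a hinge-type corner does, provided that almost every point lies on the margin with a multiplier in $[\delta,1-\delta]$. For convex losses of at most quadratic growth and Lipschitz feature maps on compact subsets of $\mathbb R^n$, write the worst-case exponent as $2\lambda(1+\beta)$ and put $d=\max\{n,2\}$. We prove that $\beta=1/d$ when $\delta\ge 1/(d+1)$, and that $\beta\sim\pi^2/\log^2(1/\delta)$ as $\delta\to0$. Neither formula involves the modulus of strong convexity.**

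***Index Terms*—Online learning, Strongly convex loss, Generalized gradient, Learning rates, Lower bounds**

## I. INTRODUCTION

Kernel online algorithms change the hypothesis by one kernel function per example (see [1,2]). It is natural to ask which properties of the loss make them converge faster. We study this question in the setting of Sheng, Duan and Ye [3].

Let $X\subset\mathbb R^n$ be compact and let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $H_K$. Put $K_x=K(x,\cdot)$ and $k=\sup_x\|K_x\|_K$. The examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $\rho$ on $Z=X\times\{-1,1\}$. For a convex loss $V\ge0$, the regularization function is

$$f_\lambda=\arg\min_{f\in H_K}\Big\{\int_Z V(yf(x))\,d\rho+\frac\lambda2\|f\|_K^2\Big\}.$$

We fix a selection $G(s)\in\partial V(s)$ and assume throughout that $|G(s)|\le L(1+|s|)$ for some $L$.

**Definition 1.** The online algorithm with step size $1/t$ is given by $f_1=0$ and

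$$f_{t+1}=f_t-\frac1t\big[G(y_tf_t(x_t))y_tK_{x_t}+\lambda f_t\big].\tag{1}$$

Steps $\eta/t$ reduce to (1) on replacing $(K,\lambda)$ by $(\eta K,\eta\lambda)$.

For $\lambda<1/2$, the usual recursion for strongly convex objectives (see [4]) gives

$$E\|f_{T+1}-f_\lambda\|_K^2=O(T^{-2\lambda}).\tag{2}$$

The larger steps $1/(\lambda t)$ give $O(1/T)$. The question raised in [3] is whether the loss itself can speed up (1). Theorem 1 of [3] asserts the rate $O(T^{-c/3})$ for a strongly convex loss with modulus $c<3$.

That assertion fails in general. Take a one-point space with $K\equiv\mu$, $y=1$ and $V(s)=(1-s)^2$, so that $c=2$. Then

$$f_{t+1}-f_\lambda=\Big(1-\frac{\lambda+2\mu}{t}\Big)(f_t-f_\lambda).$$

For small $\lambda$ and $\mu$ the squared error has exact order $T^{-2\lambda-4\mu}$. The difficulty is inequality (11) of [3], which uses the norm of $H_K$ where strong convexity supplies only the norm of $L^2(\rho)$. Since $\mu$ can be arbitrarily small, the exponent in (2) cannot be raised.

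The algorithm of [3] also allows losses that are not differentiable. We show that this feature can raise the exponent, and we find by how much.

**Definition 2.** The loss $V$ has a *hinge corner* if $V(1)=0$ and $\partial V(1)=[-1,0]$.

The losses $(1-s)_++\frac c2(1-s)^2$, $c\ge0$, are examples. For $c>0$ they are strongly convex with modulus $c$.

**Definition 3.** For $0<\delta\le1/2$, let $\mathcal P_n(\delta)$ be the class of problems $(X,K,\rho)$ such that $X\subset\mathbb R^n$, the map $x\mapsto K_x\in H_K$ is Lipschitz, and

$$yf_\lambda(x)=1\ \text{ a.s.},\qquad \lambda f_\lambda=\int_Z\alpha(z)\,yK_x\,d\rho\ \text{ for some measurable }\alpha:Z\to[\delta,1-\delta].\tag{3}$$

Condition (3) says that almost every point is a support vector whose multiplier stays away from its bounds. For finite data in high dimension, all points are often support vectors (see [5]).

For a continuous example, take the Gaussian kernel and the uniform distribution on the two circles $(\cos s,\sin s,\pm1)$, labelled by the last coordinate. The number $\mu=\int yy'K(x,x')\,d\rho(z')$ is positive and constant on the support, so (3) holds with $\alpha=\lambda/\mu$ whenever $\lambda<\mu$. Here small $\delta$ arises from small $\lambda$.

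The *learning exponent* of a problem is the supremum of the numbers $a$ for which $E\|f_{T+1}-f_\lambda\|_K^2=O(T^{-a})$. The implied constant may depend on the problem. For fixed $V$, $G$ and $\lambda$, define $\beta_n(\delta)$ by

$$\inf_{\mathcal P_n(\delta)}\ (\text{learning exponent})=2\lambda\big(1+\beta_n(\delta)\big).\tag{4}$$

**Theorem 1.** Let $V$ have a hinge corner, let $0<\lambda\le1/3$, and put $d=\max\{n,2\}$. Then for $0<\delta\le1/2$,

$$\min\Big\{\frac1d,\frac{\delta}{1-\delta}\Big\}\le\beta_n(\delta)\le\frac1d .$$

In particular, for $\delta\ge1/(d+1)$ the worst-case learning exponent is exactly $2\lambda(1+1/d)$.

For small $\delta$, Theorem 1 guarantees only a gain of order $\delta$. Our main result shows that the true gain is far larger.

**Theorem 2.** Let $V$ have a hinge corner and let $0<\lambda\le1/3$. Then for every $n\ge1$,

$$\lim_{\delta\to0}\ \beta_n(\delta)\,\log^2(1/\delta)=\pi^2 .$$

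Thus the corner improves the exponent in (2) on all of $\mathcal P_n(\delta)$. The worst-case exponent nevertheless stays at most $3\lambda$, however large the modulus $c$ is. For a fixed $\delta<1/(d+1)$ we obtain bounds on $\beta_n(\delta)$, not its exact value.

Worst-case analyses over all strongly convex Lipschitz objectives, such as [4,6,7], cannot detect this gain. The familiar acceleration at a sharp minimum needs a ball inside the subdifferential. Here the subdifferential is compact, so it contains no ball in infinite dimension. The same obstruction is known for kernel herding [8].

Several earlier ideas enter the proofs. After rescaling, (1) resembles the gradient flow of a one-homogeneous functional (see [9]). The bound $\delta/(1-\delta)$ adapts the argument of DeVore and Temlyakov [10] for the pure greedy algorithm. Correlations between residuals at different times are also used to refine that argument (see [11] and its references). Comparing an iterate with an earlier one is the device of [12], and the exponent $2/d$ in Lemma 3 is that of nearest neighbour distances [13]. The example in Lemma 7 follows the architecture of Baillon's flow [14], which passes a vector from one coordinate of $\ell^2$ to the next. We tune its planar force so that it matches a bound derived from Fejér's inequality [15], and we show that it survives the sampling noise.

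## II. PROOFS

Throughout, $V$ has a hinge corner, $0<\lambda\le1/3$, and the problem belongs to $\mathcal P_n(\delta)$. We drop the subscript $K$. Write $\phi_z=yK_x$ and $G_t=G(y_tf_t(x_t))$, and let $E_t$ denote expectation given $z_1,\dots,z_{t-1}$. Constants $C$ never depend on time. Define

$$b_1=1,\qquad b_{t+1}=\frac{b_t}{1-\lambda/t},\qquad \omega_t=b_{t+1}-b_t,\qquad u_t=\lambda b_t(f_t-f_\lambda).$$

Then $b_t\asymp t^\lambda$ and $\omega_t\asymp t^{\lambda-1}$. Since $\lambda\le1/3$,

$$b_{t+1}\le\tfrac32b_t,\qquad \omega_t+\sum_{s\ge t}\omega_s^2\le C/b_t.\tag{5}$$

The order $b_t^{-2\beta}$ for $E\|u_t\|^2$ corresponds to the exponent $2\lambda(1+\beta)$. By (1) and (3), $u_1=-\int\alpha\phi_z\,d\rho$ and

$$u_{t+1}=u_t-\omega_tg_t,\qquad g_t=G_t\phi_{z_t}+\lambda f_\lambda,\qquad E_tg_t=\int\sigma_t(z)\phi_z\,d\rho,\tag{6}$$

where

$$\sigma_t(z)=G\Big(1+\frac{\langle u_t,\phi_z\rangle}{\lambda b_t}\Big)+\alpha(z).$$

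Hence $E_tg_t$ is a subgradient at $u_t$ of the convex function

$$\Phi_t(u)=\int\Big[\lambda b_tV\Big(1+\frac{\langle u,\phi_z\rangle}{\lambda b_t}\Big)+\alpha(z)\langle u,\phi_z\rangle\Big]d\rho .$$

By (A1) in the Appendix and $\delta\le\alpha\le1-\delta$,

$$\Phi_t(0)=0,\qquad \Phi_t(u)\ge\Phi_{t+1}(u)\ge\delta\int|\langle u,\phi_z\rangle|\,d\rho.\tag{7}$$

In particular $\langle E_tg_t,u_t\rangle\ge\Phi_t(u_t)\ge0$. Put $\bar\Phi_t=E\Phi_t(u_t)$.

**Lemma 1.** The quantities $\sup_z|G(yf_t(x))|$, $\|g_t\|$, $E\|u_t\|^4$ and $\bar\Phi_t$ are bounded by a constant $C$ that depends only on the loss, $\lambda$ and an upper bound for $k$. Moreover, for $A>0$,

$$\Pr\Big\{\sup_{t\ge T}\|u_t\|\ge A\ \Big|\ z_1,\dots,z_{T-1}\Big\}\le\frac{\|u_T\|^2+C/b_T}{A^2}.\tag{8}$$

*Proof.* Since $sG(s)\ge V(s)-V(0)\ge-V(0)$, we have

$$\|f_{t+1}\|^2\le\Big(1-\frac{2\lambda}t\Big)\|f_t\|^2+\frac{2V(0)}t+\frac{C(1+\|f_t\|^2)}{t^2}.$$

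For large $t$ the right side is at most $(1-\lambda/t)\|f_t\|^2+C/t$. So $\|f_t\|\le C$, which gives the first two bounds.

Next, $\langle E_tg_t,u_t\rangle\ge0$ implies

$$E_t\|u_{t+1}\|^2\le\|u_t\|^2+C\omega_t^2,\qquad E_t\|u_{t+1}\|^4\le\|u_t\|^4+C\omega_t^2(1+\|u_t\|^2).$$

By (5) both moments are bounded, and so is $\bar\Phi_t\le CE\|u_t\|$. Finally, $\|u_t\|^2+C\sum_{s\ge t}\omega_s^2$ is a nonnegative supermartingale, which gives (8). ∎

**Lemma 2.** For $s\le t$,

$$E\|u_t\|^2+2\sum_{r=s}^{t-1}\omega_r\bar\Phi_r\le E\|u_s\|^2+\frac C{b_s},\tag{9}$$

$$E\|u_t-u_s\|^2\le2\sum_{r=s}^{t-1}\omega_r(\bar\Phi_s-\bar\Phi_r)+\frac C{b_s}.\tag{10}$$

*Proof.* For $r\ge s$ and $v\in\{0,u_s\}$, the subgradient inequality gives

$$E\|u_{r+1}-v\|^2\le E\|u_r-v\|^2+2\omega_r\big(E\Phi_r(v)-\bar\Phi_r\big)+C\omega_r^2 .$$

Sum over $r$, and use (5) and (7). ∎

The next lemma controls the correlation between iterates at different times.

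**Lemma 3.** Let $\Gamma>(1-\delta)/\delta$ and $0<\nu<2/d$. Then for $s\le t$,

$$|E\langle u_s,u_t\rangle|\le\Gamma b_s\bar\Phi_t+Cb_s^{-\nu/2}\big(E\|u_t\|^2\big)^{1/2}.\tag{11}$$

*Proof.* Choose $\varepsilon>0$ with $1-\delta+3\varepsilon\le\Gamma\delta$. We shall write

$$u_s=\int a_s(z)\phi_z\,d\rho+R_s,\qquad \|a_s\|_{L^\infty(\rho)}\le(1-\delta+3\varepsilon)b_s,\qquad E\|R_s\|^2\le Cb_s^{-\nu},$$

with a random density $a_s$. Then (7) and the Cauchy–Schwarz inequality give (11). For bounded $s$ we may take $a_s=0$, so let $s$ be large.

For a bounded scalar or vector function $\psi$ on $Z$, put

$$\mathcal M[\psi]=\sum_{r<s}\omega_r\big(G_r\psi(z_r)-E_r[G_r\psi(z_r)]\big).$$

Then $E\|\mathcal M[\psi]\|^2\le C\int\|\psi\|^2d\rho$, and

$$u_s=u_1-\sum_{r<s}\omega_r\int\sigma_r\phi_z\,d\rho-\mathcal M[\phi].$$

*The drift.* We always have $|\sigma_r|\le C_1$ for a constant $C_1\ge1$. By (A1) there is $\varepsilon'>0$ such that $|\sigma_r|\le1-\delta+\varepsilon$ whenever $\|u_r\|\le\varepsilon'b_r$.

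The term $u_1$ and the terms with $b_{r+1}\le\varepsilon b_s/C_1$ have total density at most $\varepsilon b_s$. The other terms with $\|u_r\|\le\varepsilon'b_r$ have total density at most $(1-\delta+\varepsilon)b_s$. We put the remaining terms into $R_s$. For their indices $b_r\ge b_s/C$, so the fourth moment bound shows that the root mean square norm of their sum is at most

$$C\sum_r\omega_r\Pr\{\|u_r\|>\varepsilon'b_r\}^{1/2}\le C/b_s .$$

*The martingale.* Put $\Lambda=b_s/\log^3b_s$ and $I=\lceil\log_2\Lambda\rceil$. Enclose $X$ in a cube. A cell of level $i\in\{0,\dots,I\}$ consists of the points of $Z$ with a given label and with $x$ in a given dyadic subcube of level $i$.

Let $S(z)$ be the cell of highest level that contains $z$ and has mass at least $1/\Lambda$. Let $\bar\phi_z$ be the $\rho$-mean of $\phi$ over $S(z)$. If there is no such cell, put $\bar\phi_z=0$.

The cells of level $i$ with mass below $1/\Lambda$ have total mass at most $\min\{1,2^{in+1}/\Lambda\}$. If $i$ is the first level at which $z$ lies in such a cell, then $\|\phi_z-\bar\phi_z\|\le C2^{-i}$. Therefore

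$$\int\|\phi_z-\bar\phi_z\|^2d\rho\le C4^{-I}+C\sum_{i\le I}4^{-i}\min\{1,2^{in}/\Lambda\}\le C\Lambda^{-2/d}\log\Lambda\le Cb_s^{-\nu}.$$

Thus $\mathcal M[\phi-\bar\phi]$ can be put into $R_s$.

Finally, summing over the cells of mass at least $1/\Lambda$,

$$\mathcal M[\bar\phi]=\sum_S\frac{m_S}{\rho(S)}\int_S\phi_z\,d\rho,\qquad m_S=\mathcal M\big[\mathbf 1_{\{S(z)=S\}}\big].$$

If all $|m_S|\le\log b_s$, this has density at most $\Lambda(I+1)\log b_s\le\varepsilon b_s$. By Azuma's inequality the opposite event has probability at most $Cb_s^n\exp(-\log^2b_s/C)$. On that event we put $\mathcal M[\bar\phi]$, whose norm is at most $Cb_s$, into $R_s$. ∎

By (10), a vector whose norm decays slowly must turn slowly. By (11), it must become almost orthogonal to its former position once $\log b_t$ has grown by about $\log\Gamma$. The next lemma compares these two requirements.

**Lemma 4.** Let $U$ be a bounded measurable map from $[0,\infty)$ to a real Hilbert space. Put $N=\|U\|^2$, and let $h\ge0$ be measurable. Let $\Gamma>1$ and $0<\nu\le1$. Suppose that for $0\le\tau\le\tau'$,

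$$N(\tau')+2\int_\tau^{\tau'}h\le N(\tau)+Ce^{-\tau},\tag{12}$$

$$\|U(\tau')-U(\tau)\|^2\le2(e^{\tau'-\tau}-1)h(\tau)-2\int_\tau^{\tau'}h+Ce^{-\tau},\tag{13}$$

$$|\langle U(\tau),U(\tau')\rangle|\le\Gamma e^{\tau-\tau'}h(\tau')+Ce^{-\nu\tau/2}\|U(\tau')\|.\tag{14}$$

Then $N(\tau)=O(e^{-\gamma\tau})$ whenever $0<\gamma<\nu$ and one of the following holds:

(a) $\gamma<2/\Gamma$;

(b) $\gamma=(1-\varepsilon)2\pi^2/\log^2\Gamma$, where $0<\varepsilon<1$ and $\Gamma$ exceeds a threshold depending only on $\varepsilon$.

*Proof.* For $R\ge1$ put

$$W(\tau)=e^{\gamma(R-|\tau-R|)},\qquad P=\int_0^\infty WN,\qquad Q=\int_0^\infty Wh .$$

Both integrals are finite. Also $W(0)=1$, $W\le e^{\gamma\tau}$ and $|W'|\le\gamma W$. Below, $C$ does not depend on $R$.

It suffices to prove $P\le C$. Indeed, letting $R\to\infty$ then gives $\int e^{\gamma\tau}N<\infty$, while (12) gives $N(\tau)\le\int_{\tau-1}^\tau N+Ce^{-\tau}$.

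By (12), $2\int_\tau^\infty h\le N(\tau)+Ce^{-\tau}$. Hence

$$Q=\int_0^\infty h+\int_0^\infty W'(\tau)\Big(\int_\tau^\infty h\Big)d\tau\le\frac\gamma2P+C.\tag{15}$$

(a) Taking $\tau'=\tau$ in (14) gives $P\le\Gamma Q+C\sqrt P$. Since $\Gamma\gamma/2<1$, (15) implies $P\le C$.

(b) Put $\ell=\log\Gamma$, $\sigma=1/\ell$ and $p=\lceil(1+\varepsilon/4)\ell^2\rceil$. The terms $o(1)$ below depend only on $\ell$ and $\varepsilon$, and tend to zero as $\ell\to\infty$.

For $0\le r\le\sigma$ we have $\int_0^\infty W(\tau)h(\tau+r)\,d\tau\ge e^{-\gamma\sigma}Q-C$. So (13) and (15) give

$$\int_0^\infty W\|U(\tau+\sigma)-U(\tau)\|^2d\tau\le2\big(e^\sigma-1-\sigma e^{-\gamma\sigma}\big)Q+C\le(1+o(1))\frac{\gamma\sigma^2}2P+C .$$

Let $Y=W^{1/2}U$, extended by zero to $\tau<0$. By the triangle inequality,

$$\|Y(\cdot+\sigma)-Y\|_{L^2}\le\Big[(1+o(1))\sigma\sqrt{\gamma/2}+e^{\gamma\sigma/2}-1\Big]\sqrt P+C .$$

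The sequence $c_l=\int\langle Y(\tau),Y(\tau+l\sigma)\rangle\,d\tau$, $l\in\mathbb Z$, is even and positive definite, and $c_0=P$. Since $e^{\gamma\sigma/2}-1=o(\sigma\sqrt\gamma)$, we obtain

$$c_1\ge\Big(1-(1-\varepsilon+o(1))\frac{\pi^2}{2\ell^4}\Big)P-C(1+\sqrt P).\tag{16}$$

For $l>p$ and large $\ell$, (14) and (15) give

$$|c_l|\le\Gamma e^{-l\sigma(1-\gamma/2)}Q+C\sqrt P\le e^{-\varepsilon\ell/8}P+C(1+\sqrt P).$$

The sequence $\tilde c_l=c_le^{-l^2/p^3}$ is positive definite and summable. Its tail satisfies

$$\Theta:=\sum_{|l|>p}|\tilde c_l|\le2p^{3/2}e^{-\varepsilon\ell/8}P+C(1+\sqrt P).$$

The trigonometric polynomial $\Theta+\sum_{|l|\le p}\tilde c_le^{ilx}$ is nonnegative. Fejér's inequality (A2) therefore yields

$$c_1\le e^{1/p^3}(P+\Theta)\cos\frac{\pi}{p+2}\le\Big(1-\frac{1+o(1)}{(1+\varepsilon/4)^2}\cdot\frac{\pi^2}{2\ell^4}\Big)P+C(1+\sqrt P).$$

Now $(1+\varepsilon/4)^{-2}\ge1-\varepsilon/2$. For large $\ell$, comparison with (16) gives $P\le C(1+\sqrt P)$, and hence $P\le C$. ∎

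We turn to the examples. Both use the following construction.

**Lemma 5.** Let $X\subset\mathbb R^n$ be compact with $0\in X$. Let $a:X\to\ell^2$ be Lipschitz, with $a(0)=0$ and $\|a\|\le1$. Let $\rho$ have $y=1$ almost surely and $\rho\{x\ne0\}\le\lambda/2$. Let $\alpha:X\to[\delta,1-\delta]$ be measurable with $\alpha(0)=1/2$.

Then there is a kernel with $k\le2$ for which the problem belongs to $\mathcal P_n(\delta)$, with multiplier $\alpha$. Its features are

$$\phi_x=\vartheta(x)e_0+a(x),\qquad \vartheta(0)\in[\sqrt\lambda,1],\qquad |\vartheta(x)|\le\tfrac32\vartheta(0),$$

where $e_0$ is a unit vector orthogonal to $\ell^2$.

*Proof.* Put

$$\xi=\frac1\lambda\int\alpha a\,d\rho,\qquad \xi_0=\Big(\frac1\lambda\int\alpha\,d\rho-\|\xi\|^2\Big)^{1/2},\qquad \vartheta(x)=\frac{1-\langle a(x),\xi\rangle}{\xi_0}.$$

Then $\|\xi\|\le1/2$ and $1\le\xi_0^2\le1/\lambda$. Let $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$, and identify $H_K$ with the closed span of the features.

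The vector $f=\xi_0e_0+\xi$ satisfies $\langle f,\phi_x\rangle=1$ for all $x$, and $\lambda f=\int\alpha\phi_x\,d\rho$. Since $-\alpha\in\partial V(1)$, zero is a subgradient of the regularized risk at $f$. Thus $f=f_\lambda$. ∎

A single label is used only for convenience. One may add a disjoint translate of $X$ with negated features and label $-1$, and share the mass equally. This leaves the law of $yK_x$, and so the algorithm, unchanged.

The example for Theorem 2 is built from a planar force. Let $m$ be a large real number, $\Delta=\arctan(1/m)$ and $\mathbf r(\theta)=(\cos\theta,\sin\theta)$. For $v=(v_1,v_2)\in\mathbb R^2$ define

$$F(v)=\int_0^{\pi/2}\mathbf 1\{\langle\mathbf r'(\psi),v\rangle<0\}\,\mathbf r'(\psi)e^{-m\psi}d\psi,\qquad \Psi(v)=\max_{\Delta\le\theta\le\pi/2}e^{\theta/m}\langle\mathbf r(\theta),v\rangle .$$

Let $D$ be the set of nonzero vectors with polar angle in $[-\pi/2,\pi/2-\Delta]$. The function $\Psi$ is convex, and $\Psi(v)\le2|v|$.

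**Lemma 6.** For large $m$ the following hold.

(a) If $v_1\ge0$, then $\Psi(v)\ge v_1-|v_2|$.

(b) If $v\notin D$, then $\Psi(v)\le e^{\pi/(2m)}(v_2)_+$.

(c) If $v\in D$, then the second component of $F(v)$ is at least $e^{-\pi m/2}/(3m^2)$. Moreover, $\Psi$ has a subgradient $\zeta(v)$, continuous on $D$, with nonnegative entries, $|\zeta(v)|\le2$ and $\langle\zeta(v),F(v)\rangle\ge0$.

*Proof.* If $v$ has polar angle $\varphi$, then the derivative of $e^{\theta/m}\langle\mathbf r(\theta),v\rangle$ has the sign of $\sin(\varphi+\Delta-\theta)$. In particular $e^{\Delta/m}\cos\Delta\ge1$, and the choice $\theta=\Delta$ gives (a).

Statement (b) is clear when $v_1\le0$. Otherwise $\pi/2-\Delta<\varphi<\pi/2$, and the maximum is attained at $\theta=\pi/2$.

For $v\in D$, the integral defining $F$ runs over $(\varphi_+,\pi/2)$. Its second component is at least $(1-\cos\Delta)e^{-\pi m/2}$, which gives the first claim of (c). The maximum defining $\Psi$ is attained at $\theta=\varphi_++\Delta$. Take $\zeta(v)=e^{\theta/m}\mathbf r(\theta)$. Then

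$$\langle\mathbf r(\theta),F(v)\rangle=\int_{\varphi_+}^{\pi/2}\sin(\varphi_++\Delta-\psi)e^{-m\psi}d\psi=e^{-\pi m/2}\sin\Delta\,\cos\varphi_+\ge0 .\qquad∎$$

**Lemma 7.** For every sufficiently small $\delta$ there is a problem in $\mathcal P_1(\delta)$ with

$$\liminf_{T\to\infty}b_T^{2\beta}E\|u_T\|^2>0,$$

where $\beta=\beta(\delta)$ satisfies $\beta\log^2(1/\delta)\to\pi^2$ as $\delta\to0$.

*Proof.* In this proof $C$ and $C_2$ depend only on the loss and $\lambda$.

*Step 1: the problem.* Define $q$, $m$, $\kappa$ and $w_j$ by

$$q=\delta^{-1/2}=m^6e^{\pi m/2},\qquad \kappa=(1-m^{-2})e^{-\pi/(2m)},\qquad w_j=\epsilon_0q^{-j}.$$

Here $\epsilon_0>0$ is small and depends only on the loss and $\lambda$. Let $X=\{0\}\cup\bigcup_{j\ge1}X_j$, where $X_j=\{4^{-j}(1+\psi):0\le\psi\le\pi/2\}$. On $X_j$ put

$$a=4^{-j}(-\sin\psi\,e_j+\cos\psi\,e_{j+1}),\qquad d\rho=4^jw_je^{-m\psi}d\psi,\qquad \alpha=\delta .$$

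The remaining mass, which is at least $1-\epsilon_0$, is placed at $0$. Apply Lemma 5. Upper indices will denote coordinates.

Let $J$ be a large integer. We condition on the event that $x_1\in X_{J-1}$ with $\psi\le\pi/3$, which has positive probability. For $j\ge J$ put

$$A_j=\omega_14^{-J}\kappa^{j-J},\qquad B_j=\frac{A_j}{m^3w_j}.$$

Note that $A_j\ge\omega_14^{-j}$. In Steps 2–4, the symbol $o(\cdot)$ refers to $J\to\infty$ with $\delta$ fixed, uniformly in $j\ge J$. For example, $5^{-j}=o(A_j)$.

*Step 2: a good event.* Let $M_t=\sum_{r=2}^{t-1}\omega_r(g_r-E_rg_r)$, and let $\Pi_j$ be the projection onto the coordinates $(j,j+1)$. Set $\zeta=0$ outside $D$, and define

$$\tilde M_t^{(j)}=\sum_{r=2}^{t-1}\big\langle\zeta(\Pi_ju_r),\Pi_j(M_{r+1}-M_r)\big\rangle .$$

The martingales $M^{(j)}$ and $\tilde M^{(j)}$ have variance at most $C(4/q)^{j-1}$. By Doob's inequality, with probability $1-o(1)$,

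$$\sup_t|M_t^{(j)}|\le5^{-j}\quad\text{and}\quad\sup_t|\tilde M_t^{(j)}|\le5^{-j}\qquad\text{for all }j\ge J.\tag{17}$$

With probability at least $3/4$ we also have

$$\sup_t\|u_t\|\le C,\qquad |M_t^{(0)}-M_s^{(0)}|\le Cb_s^{-1/4}\quad\text{for all }t\ge s\ge2.\tag{18}$$

The first bound follows from (8). For the second, apply Doob's inequality from the first time $s\ge2$ with $b_s\ge2^i$. The remaining variance is at most $C2^{-i}$ by (5), so the failure probabilities are summable over $i$.

From now on we work on the event where (17) and (18) hold. Its conditional probability is at least $1/2$.

By (A1), $\sigma_t$ at $x=0$ is at least $1/2$ when $u_t^{(0)}>0$, and at most $-1/2$ when $u_t^{(0)}<0$. So for small $\epsilon_0$ and $u_t^{(0)}\ne0$, the number $E_tg_t^{(0)}$ has the sign of $u_t^{(0)}$ and modulus at least $\sqrt\lambda/4$.

Suppose $u_t^{(0)}>0$, and let $s\ge2$ be the start of the current run of positive values. Then $u_s^{(0)}\le C/b_s$, and

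$$0<u_t^{(0)}\le Cb_s^{-1/4}-\tfrac14\sqrt\lambda\,(b_t-b_s).$$

This forces $b_t\le Cb_s$. Negative values are treated in the same way. Hence

$$|u_t^{(0)}|\le Cb_t^{-1/4}.\tag{19}$$

*Step 3: the start of an induction.* The first sample adds an amount $\chi\ge2A_J$ to coordinate $J$, because $G(0)\le-1$. Only $X_{j-1}$ and $X_j$ contribute to coordinate $j$ of $E_tg_t$ and of $\lambda f_\lambda$. So there is $C_2\ge1$ such that

$$\big|u_t^{(j)}-\chi\mathbf 1_{\{j=J\}}\big|\le C_2w_{j-1}b_t+5^{-j}\qquad(j\ge J,\ t\ge2).\tag{20}$$

We claim that for every $j\ge J$ there is a time $s$ with

$$u_s^{(j)}\ge A_j,\qquad \frac{A_j}{4C_2w_{j-1}}\le b_s\le B_j.\tag{21}$$

For $j=J$, take the first $s$ that satisfies the lower bound on $b_s$, and use (5) and (20). For $j>J$, that lower bound follows from $u_s^{(j)}\ge A_j$ and (20), so it need not be checked separately.

*Step 4: the induction step.* Let $s$ satisfy (21), and write $v_t=\Pi_ju_t$. By (20) and Lemma 6(a),

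$$|u_s^{(j+1)}|\le Cm^{-3}A_j,\qquad \Psi(v_s)\ge(1-Cm^{-3})A_j.\tag{22}$$

Let $s'$ be the first time $t\ge s$ at which $v_t\notin D$, or $\Psi(v_t)<A_j/2$, or $b_{t+1}>B_{j+1}$. Then $b_{s'}\le B_{j+1}$.

Consider $s\le t<s'$, so that $|v_t|\ge A_j/4$. On $X_j$,

$$\langle u_t,\phi_x\rangle=\vartheta(x)u_t^{(0)}+4^{-j}\langle\mathbf r'(\psi),v_t\rangle .$$

By (19) and (21), $4^j|u_t^{(0)}|=o(A_j)$, provided that $q>4\cdot16^4$. So $\langle u_t,\phi_x\rangle$ has the sign of $\langle\mathbf r'(\psi),v_t\rangle$ outside a set of angles of measure $o(1)$. By (18), all arguments of $G$ are $1+o(1)$.

Using (A1), we can now read off the three contributions to $-\Pi_jE_tg_t$:

- $X_j$ contributes $w_j\big(F(v_t)+O(\delta)+o(1)\big)$.
- $X_{j-1}$ acts only on the first component. It contributes at least $-(\delta+o(1))w_{j-1}\ge-2w_{j+1}$.
- $X_{j+1}$ contributes a vector of length at most $Cw_{j+1}$.

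Hence, for large $J$, there are numbers $p_t\ge0$ and vectors $\varepsilon_t$ with $|\varepsilon_t|\le Cw_{j+1}$ such that

$$v_{t+1}-v_t=\omega_t\big[w_jF(v_t)+(p_t,0)+\varepsilon_t\big]-\Pi_j(M_{t+1}-M_t).\tag{23}$$

Apply the subgradient inequality for $\Psi$ to each step, and sum. Lemma 6(c), (17) and (22) give

$$\Psi(v_{s'})\ge\Psi(v_s)-Cw_{j+1}B_{j+1}-2\cdot5^{-j}\ge(1-Cm^{-3})A_j\ge(1-m^{-2})A_j .$$

So the second stopping condition does not occur. If $v_{s'}\notin D$, then Lemma 6(b) gives $u_{s'}^{(j+1)}\ge\kappa A_j=A_{j+1}$.

Otherwise $b_{s'+1}>B_{j+1}$, and so $b_{s'}-b_s\ge\frac23B_{j+1}-B_j\ge\frac12B_{j+1}$. By Lemma 6(c), the second component of the bracket in (23) is at least $(m^4/3-C)w_{j+1}\ge m^4w_{j+1}/4$. Therefore

$$u_{s'}^{(j+1)}\ge\frac m8A_{j+1}-Cm^{-3}A_j\ge A_{j+1}.$$

In both cases (21) holds for $j+1$.

*Step 5: conclusion.* Fix $J$. We have shown that, with some probability $p_*>0$, times satisfying (21) exist for all $j\ge J$.

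For large $T$, let $j$ be the first index with $A_j/(4C_2w_{j-1})\ge b_T$. The corresponding time $s$ is at least $T$, so (8) yields

$$E\|u_T\|^2\ge p_*A_j^2-C/b_T .$$

As $T\to\infty$ we have $(q\kappa)^j\asymp b_T$ and $A_j\asymp\kappa^j$. Thus $A_j\asymp b_T^{-\beta}$, where

$$\beta=\frac{\log(1/\kappa)}{\log(q\kappa)} .$$

As $\delta\to0$, we have $\beta\sim m^{-2}$ and $\log(1/\delta)\sim\pi m$. In particular $\beta<1/2$ for small $\delta$, so the term $C/b_T$ is negligible. ∎

**Proof of Theorem 1.** Take any problem in $\mathcal P_n(\delta)$. For $b_t\le e^\tau<b_{t+1}$, put $h(\tau)=e^\tau\bar\Phi_t$ and $U(\tau)=u_t$. We regard $u_t$ as an element of the Hilbert space of square integrable $H_K$-valued random variables.

Then (9), (10) and (11) give (12), (13) and (14). Indeed, $\bar\Phi_t\le C$, so by (5) replacing sums by integrals costs only $O(e^{-\tau})$. Apply Lemma 4(a), with $\Gamma$ close to $(1-\delta)/\delta$ and $\nu$ close to $2/d$. This gives $E\|u_t\|^2=O(b_t^{-\gamma})$ for every $\gamma<2\min\{1/d,\delta/(1-\delta)\}$, which is the first inequality.

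For the second, fix $\varepsilon>0$ and $p>n$. Let $X$ consist of $0$ and the points $x^i=i/|i|^{1+\varepsilon}$, $i\in\mathbb Z^n\setminus\{0\}$. The inverse map $x\mapsto x/|x|^{1+1/\varepsilon}$ has derivative $O(|i|^{1+\varepsilon})$ on the ball of radius $|x^i|/2$ about $x^i$. So the distance from $x^i$ to the rest of $X$ is at least $r_i/C$, where $r_i=|i|^{-1-\varepsilon}$.

It follows that $a(x^i)=r_ie_i$, with orthonormal $e_i$, defines a Lipschitz map. Give $x^i$ the mass $w_i=\epsilon_0|i|^{-p}$ with $\epsilon_0$ small, place the remaining mass at $0$, take $\alpha=1/2$, and apply Lemma 5. By (6),

$$u_t^{(i)}=-r_i\Big(\frac{w_ib_t}2+\sum_{s<t}\omega_sG_s\mathbf 1\{x_s=x^i\}\Big).$$

Since $G_1=G(0)\le-1$, for $t\ge2$ we get

$$E\big[u_t^{(i)}\mid x_1=x^i\big]\ge r_i(\omega_1-Cw_ib_t).$$

This is at least $r_i\omega_1/2$ when $|i|\ge Cb_t^{1/p}$. By Jensen's inequality,

$$E\|u_t\|^2\ge\frac{\omega_1^2}4\sum_{|i|\ge Cb_t^{1/p}}w_ir_i^2\ \ge\ C^{-1}b_t^{-(p-n+2+2\varepsilon)/p}.$$

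Hence $\beta_n(\delta)\le(p-n+2+2\varepsilon)/(2p)$. Letting $\varepsilon\to0$ and $p\to n$ gives the bound $1/n$. Letting $p\to\infty$ gives the bound $1/2$. ∎

**Proof of Theorem 2.** Take any problem in $\mathcal P_n(\delta)$, and define $U$ and $h$ as above. Apply Lemma 4(b) with $\Gamma=1/\delta$ and $\nu=1/d$. For every $\varepsilon\in(0,1)$, and all $\delta$ small enough in terms of $\varepsilon$ and $n$, we obtain

$$\beta_n(\delta)\ge\frac{(1-\varepsilon)\pi^2}{\log^2(1/\delta)}.$$

The problem of Lemma 7, with $\mathbb R$ regarded as a subspace of $\mathbb R^n$, gives the matching upper bound. ∎

## APPENDIX: RESULTS ON CONVEX FUNCTIONS, POSITIVE DEFINITE SEQUENCES AND MARTINGALES

**(A1)** Let $V$ be convex with a hinge corner. For each real $r$, the quotient $V(1+\epsilon r)/\epsilon$ is nondecreasing in $\epsilon>0$ and is at least $(-r)_+$. Every selection $G$ of $\partial V$ is nondecreasing. It satisfies $G(s)\le-1$ for $s<1$ and $G(s)\ge0$ for $s>1$. Its left and right limits at $1$ are $-1$ and $0$.

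**(A2)** A product of positive definite sequences is positive definite, and a summable positive definite sequence has a nonnegative Fourier series. Fejér's inequality [15] states that if $\sum_{|l|\le p}c_le^{ilx}\ge0$ for all real $x$, then

$$|c_1|\le c_0\cos\frac{\pi}{p+2}.$$

**(A3)** A nonnegative supermartingale $S_t$ satisfies $\Pr\{\sup_tS_t\ge A\}\le ES_1/A$. A real martingale $M_t$ starting at zero satisfies Doob's inequality

$$\Pr\{\sup_t|M_t|>A\}\le A^{-2}\sup_tEM_t^2 .$$

If its increments are bounded by numbers $d_t$, it also satisfies Azuma's inequality

$$\Pr\{|M_t|>A\}\le2\exp\Big(-\frac{A^2}{2\sum_sd_s^2}\Big).$$
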